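\documentclass[onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\val}{val}
\newcommand{\llb}{\llbracket}
\newcommand{\rrb}{\rrbracket}
\newcommand{\cev}[1]{\overset{{}_{\shortleftarrow}}{#1}}

\begin{document}

\title{Limits of unique reconstruction of multiple strings from prefix-suffix compositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a model of polymer-based storage, a multiset of binary strings of length $n$ is read through the compositions of all prefixes and suffixes of its members. Yang and Chen characterized the constant-weight multisets that are determined up to reversal by this readout alone, and asked about lifting the constant-weight assumption. We find the limits of unique reconstruction with and without that assumption. For weight $1\le w\le n-1$, the largest number of strings, distinct up to reversal, that can be uniquely reconstructed together is exactly $\lceil (w+1)(n-w+1)/4\rceil$, except that it is one less when $4\mid n$ and $w\in\{4,n-4\}$. If at most $k\le n+1$ different weights may occur, the largest number is $\Theta(n^2\log(k+1))$. We also show that the logarithm of the number of uniquely reconstructible multisets with at most $h$ strings and at most $k$ weights is $\Theta(n^2\log(1+\min\{k,h/n\}+h/n^2))$.
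\end{abstract}

\section{Introduction}
Synthetic polymers built from two monomers of different masses can hold binary data at high density, and they can be read by mass spectrometry \cite{ouahabi}. The spectrometer breaks the polymers and reports the masses of the fragments. In the usual idealization, a polymer is a binary string and the mass of a fragment reveals its composition, that is, its numbers of zeros and ones. When many polymers are read together, the readout does not say which fragment came from which polymer.

Reconstruction of one string from the compositions of all its substrings was studied in \cite{acharya}, and codes for that model were given in \cite{pattabiraman}. The authors of \cite{gabrys} introduced the model in which only prefixes and suffixes are observed and several strings are pooled. They constructed codes of rate approaching $1/h$ in which any $h$ distinct codewords can be recovered. A joint encoding of $h$ arbitrary strings with rate $1/(h+1)$, together with error-correcting variants, was given in \cite{chen}. In these schemes the decoder knows the code.

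A stronger requirement is that the readout alone determine the strings up to reversal. We call this \emph{unique reconstruction}. The single strings with this property were described in \cite{ye}. Yang and Chen \cite{yang} gave necessary and sufficient conditions for a multiset of strings of one weight, and asked whether the constant-weight assumption can be lifted. Their conditions are stated for any number of strings. To our knowledge, it has not been determined how many different strings can satisfy them at once, how much information such multisets can carry, or how much could be gained by allowing several weights.

In this paper, we answer these three questions for binary strings of length $n$, the first exactly and the others up to absolute constant factors. Our first result, Theorem~\ref{thm:exact}, is that for weight $1\le w\le n-1$ the conditions of \cite{yang} admit $\lceil (w+1)(n-w+1)/4\rceil$ strings that are distinct up to reversal, and no more. The only exception is $4\mid n$ with $w\in\{4,n-4\}$, where the maximum is one less. So one weight allows about $n^2/16$ different strings. Our second result, Theorem~\ref{thm:k}, is that with at most $k\le n+1$ different weights the maximum is $\Theta(n^2\log(k+1))$. In particular, $\Theta(n^2\log n)$ different strings can be uniquely reconstructed together, although the readout consists of only about $n^2/2$ counts. Our third result, Theorem~\ref{thm:count}, is that the uniquely reconstructible multisets with at most $h$ strings and at most $k\le n+1$ weights carry
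\[
\Theta\Big(n^2\log\Big(1+\min\Big\{k,\frac hn\Big\}+\frac{h}{n^2}\Big)\Big)
\]
bits. For constant weight, this stays at $\Theta(n^2)$ while $h$ grows from $n$ to $n^2$. For unrestricted weights it is $\Theta(n^2\log(1+h/n))$, which is the order of the best possible code. Thus, in both measures, lifting the constant-weight assumption can gain a factor of order $\log n$ and no more.

Our upper bounds apply the theorem of \cite{yang} to each weight separately. The pigeonhole step in Theorem~\ref{thm:k} is of the kind used for integer cones in \cite{eisenbrand}. Our main construction uses the different weights to arrange strings in arrays whose rows are observed through prefixes and whose columns are observed through suffixes. As in \cite{gabrys,chen}, padding keeps the compositions of different groups of strings apart. The arrays are then filled using the coin-weighing argument of Erd\H{o}s and R\'enyi \cite{erdos}, or using matrices that are determined by their row and column sums \cite{ryser}.

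Section~\ref{sec:n} fixes notation and recalls the theorem of \cite{yang}. Section~\ref{sec:one} treats strings of one weight, Section~\ref{sec:k} treats several weights, and Section~\ref{sec:count} counts uniquely reconstructible multisets. Section~\ref{sec:end} lists some remaining questions.

\section{Notation and preliminaries}\label{sec:n}
We write $[n]=\{1,\ldots,n\}$ and $\llb n\rrb=\{0,\ldots,n\}$, and $[n_1,n_2]$ is an interval of integers. Logarithms are to base $2$. Asymptotic notation refers to sufficiently large $n$; the threshold and all implied constants are absolute.

For $\bm t=t_1\ldots t_n\in\{0,1\}^n$, let $\cev{\bm t}$ be its reversal, $\wt(\bm t)$ its number of ones, and $f_{\bm t}(l)=t_1+\cdots+t_l$ for $l\in\llb n\rrb$. The \emph{path} of $\bm t$ is the directed lattice path through the points $(l-f_{\bm t}(l),f_{\bm t}(l))$, $l\in\llb n\rrb$. A zero is a step to the right and a one is a step up. We identify a string with its path, and call $x+y$ the \emph{level} of the point $(x,y)$. For a multiset $U$ of strings, $G(U)$ is the directed graph formed by the union of their paths, and $\cev U$ is the multiset of their reversals.

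\begin{defn}
Let $U$ be a multiset of strings of length $n$. Its prefix compositions are the multiset
\[
M_p(U)=\{(l-f_{\bm t}(l),f_{\bm t}(l))\mid \bm t\in U,\ l\in[n]\},
\]
and its prefix-suffix compositions are the multiset union $M(U)=M_p(U)\cup M_p(\cev U)$. We call $U'$ \emph{equivalent} to $U$, and write $U'\sim U$, if $U'$ is obtained by reversing some members of $U$. A multiset $H$ is \emph{uniquely reconstructible} if every multiset $U$ of strings of length $n$ with $M(U)=M(H)$ satisfies $U\sim H$.
\end{defn}

No restriction is placed on the competing multiset $U$. However, the compositions at level $n$ show that $U$ has the same size and the same weights as $H$.

\begin{defn}
A set of strings is \emph{reduced} if no two of its members are reversals of each other. For strings of length $n$, we define the following numbers.
\begin{enumerate}[label=(\roman*)]
\item $D(n,w)$ is the largest size of a reduced, uniquely reconstructible set of strings of weight $w$.
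\item $D_k(n)$ is the largest size of a reduced, uniquely reconstructible set in which at most $k$ weights occur.
\item $N_k(n,h)$ is the number of equivalence classes of uniquely reconstructible multisets with at most $h$ members and at most $k$ weights.
\item $C(n,h)$ is the number of different multisets $M(H)$ with $|H|\le h$.
\end{enumerate}
\end{defn}

Any code whose codewords are multisets of at most $h$ strings, decodable from $M$, has size at most $C(n,h)$. In particular, $N_k(n,h)\le C(n,h)$.

\begin{prop}\label{prop:basic}
\begin{enumerate}[label=(\roman*)]
\item\label{b:sub} Every sub-multiset of a uniquely reconstructible multiset is uniquely reconstructible.
\item\label{b:edge} If $M_p(U)=M_p(U')$, then $G(U)=G(U')$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $H$ be uniquely reconstructible, $U\subset H$ and $M(U')=M(U)$. Then $(H\setminus U)\cup U'\sim H$, and cancelling $H\setminus U$ gives $U'\sim U$.

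Item~\ref{b:edge} is essentially \cite[Proposition 4]{yang}. The number of members of $U$ that enter $(l-v,v)$ from below equals $|\{\bm t\in U\mid f_{\bm t}(l)\ge v\}|-|\{\bm t\in U\mid f_{\bm t}(l-1)\ge v\}|$. The other members through this point enter from the left. Both numbers are determined by $M_p(U)$.
\end{proof}

By Item~\ref{b:sub}, $D(n,w)$ and $D_k(n)$ also bound the number of strings, distinct up to reversal, in uniquely reconstructible multisets.

\begin{defn}
Let $\bm s,\bm t$ have the same length and weight. A \emph{maximal interval} between them is a maximal nonempty interval of integers $l$ on which $f_{\bm s}(l)\ne f_{\bm t}(l)$. We say that $\bm s$ and $\bm t$ \emph{conflict} at a point if both paths pass through it and they differ both before it and after it.
\end{defn}

Two strings conflict at some point exactly when there are at least two maximal intervals between them. We use the following characterization.

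\begin{theorem}[{\cite[Theorem 5]{yang}}]\label{thm:yc}
A multiset $\{\bm t_1,\ldots,\bm t_h\}$ of strings of the same length and weight is uniquely reconstructible if and only if the following hold:
\begin{enumerate}[label=(\roman*)]
\item for every $j$, there are at most two maximal intervals between $\bm t_j$ and $\cev{\bm t}_j$;
\item for $i\ne j$, neither of $\bm t_i,\cev{\bm t}_i$ conflicts with either of $\bm t_j,\cev{\bm t}_j$.
\end{enumerate}
\end{theorem}

\begin{defn}
A set $P$ of strings of the same length and weight is \emph{simple} if no two of its members conflict. A \emph{fork} of $G(P)$ is a point with two outgoing edges, and a \emph{join} is a point with two incoming edges.
\end{defn}

Forks and joins are the merging and branching points of \cite{yang}, where paths are read backwards. The first item below is close to \cite[Lemma 9]{yang}. The third is related to the fact that cliques in the graph of an order polytope span simplex faces \cite{mori}.

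\begin{lemma}\label{le:simple}
Let $P$ be a nonempty simple set.
\begin{enumerate}[label=(\roman*)]
\item\label{s:fork} All members through a fork agree before it, and all members through a join agree after it. No point is both a fork and a join, and no edge of $G(P)$ leads from a join to a fork.
\item\label{s:count} $G(P)$ has exactly $|P|-1$ forks and $|P|-1$ joins.
\item\label{s:closed} Every string of the same length whose path lies in $G(P)$ belongs to $P$.
\item\label{s:chain} $P$ is a chain under pointwise comparison of the functions $f_{\bm t}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Two members that leave a fork by different edges agree before it, since they do not conflict. Both edges are used, so all members through the fork agree before it. In particular, a fork is not a join. The statement for joins is symmetric. If an edge led from a join to a fork, all members through the join would pass through the fork, although two of them differ before it. This proves \ref{s:fork}.

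The prefix tree of $P$ has $|P|$ leaves and hence $|P|-1$ nodes with two children. By \ref{s:fork}, these nodes correspond bijectively to the forks. Suffixes give the count of joins.

For \ref{s:closed}, let $\bm s$ lie in $G(P)$, and suppose it agrees with $\bm t\in P$ up to level $l$. Its next edge belongs to some $\bm t'\in P$. Either $\bm t$ uses this edge too, or the edge starts at a fork, in which case $\bm t'$ agrees with $\bm t$ up to level $l$. So $\bm s$ agrees with a member of $P$ up to level $l+1$, and induction applies.

Finally, $f_{\bm s}-f_{\bm t}$ changes by at most one in each step. If it took both signs, it would vanish in between, giving a conflict.
\end{proof}

We denote by $H_w$ the members of $H$ of weight $w$. If $H$ is a uniquely reconstructible set, then every $H_w$ is simple, by Proposition~\ref{prop:basic}\ref{b:sub} and Theorem~\ref{thm:yc}. In particular, every $H_w$ is a chain.

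\section{Strings of constant weight}\label{sec:one}
In this section we solve the extremal problem posed by the conditions of Theorem~\ref{thm:yc}.

\begin{theorem}\label{thm:exact}
Let $1\le w\le n-1$ and $V=(w+1)(n-w+1)$. Then
\[
D(n,w)=\begin{cases}
\lceil V/4\rceil-1, & \text{if $4\mid n$ and $w\in\{4,n-4\}$},\\
\lceil V/4\rceil, & \text{otherwise}.
\end{cases}
\]
\end{theorem}

\subsection{Upper bound}
All paths lie in the rectangle $\llb n-w\rrb\times\llb w\rrb$, which has $V$ points. Roughly, each string contributes two paths, and each path needs one fork and one join. The points $(n-w,0)$ and $(0,w)$, which we call the two \emph{corners}, can be neither. To get the exact value, we have to examine the strings that meet their reversals halfway.

Call a string of weight $w$ \emph{central} if it has the form $\bm p\,c\,\cev{\bm q}$, where the \emph{halves} $\bm p,\bm q$ have length $\lfloor n/2\rfloor$ and equal weight. Here $c$ is empty for even $n$, and is the bit $w\bmod 2$ for odd $n$. Every palindrome is central.

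\begin{lemma}[{cf.\ \cite[Lemma 11]{yang}}]\label{le:central}
Let $H$ be a reduced, uniquely reconstructible set of strings of weight $w$. Then $H$ contains at most one palindrome $\bm u$ and at most one string $\bm t$ that conflicts with its own reversal. If both exist, then after possibly reversing $\bm t$ we have $\bm u=\bm p\,c\,\cev{\bm p}$ and $\bm t=\bm p\,c\,\cev{\bm q}$, with halves $\bm p\neq\bm q$ of equal weight.
\end{lemma}
\begin{proof}
If $\bm t\in H$ conflicts with $\cev{\bm t}$, there are exactly two maximal intervals between them. The reflection $l\mapsto n-l$ preserves their union and reverses order, so it exchanges them. A maximal interval containing $\lfloor n/2\rfloor$ would also contain $\lceil n/2\rceil$ and be mapped to itself. Hence neither interval contains $\lfloor n/2\rfloor$, and $\bm t$ is central.

The prefix-suffix compositions of two central strings depend only on the multiset of their four halves. Unless three of the halves are equal, they can be paired in two inequivalent ways. So for any two central members of $H$, three halves are equal. The fourth is different, since the strings are distinct. Thus exactly one of any two central members is a palindrome, and they have the stated form.
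\end{proof}

\begin{lemma}\label{le:upper}
$D(n,w)$ is at most the value stated in Theorem~\ref{thm:exact}.
\end{lemma}
\begin{proof}
Let $H$ be a reduced, uniquely reconstructible set of $D\ge1$ strings of weight $w$. Let $P$ be the set of its members and their reversals, with $\cev{\bm t}$ deleted if the string $\bm t$ of Lemma~\ref{le:central} exists. Then $P$ is simple. Forks and joins below refer to $G(P)$.

By Lemma~\ref{le:simple}, $2(|P|-1)\le V-2$. If $|P|\ge 2D-1$, this gives $D\le (V+2)/4$. That suffices, because $V\equiv1\pmod 4$ in the exceptional case. Otherwise both $\bm u=\bm p\,c\,\cev{\bm p}$ and $\bm t=\bm p\,c\,\cev{\bm q}$ exist, and $|P|=2D-2$.

Let $o$ be the common endpoint of the paths $\bm p$ and $\bm q$, and let $v$ be the last point that they enter by different edges. We claim that
\begin{equation}\label{eq:only}
\text{the only members of $P$ through $v$, or through $o$, are $\bm t$ and $\bm u$.}
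\end{equation}
Indeed, $\bm t$ and $\cev{\bm t}$ conflict at each of these points. A member $\bm s\ne\bm t$ through such a point conflicts with neither of them. So it agrees with $\bm t$ on one side of the point and with $\cev{\bm t}$ on the other. Hence $\bm s$ is $\bm u$ or $\bm q\,c\,\cev{\bm q}$, and the latter would be a second palindrome in $H$.

By \eqref{eq:only}, the edge by which $\cev{\bm t}$ enters $v$ is not in $G(P)$. Let $z$ be the starting point of the first edge of $\cev{\bm t}$ that is not in $G(P)$. Its level is less than $\lfloor n/2\rfloor$. The point $z$ lies in $G(P)$, so the other edge leaving $z$ is in $G(P)$. Thus $z$ is neither a corner nor a fork. If $z$ were a join, some $\bm s\in P$ would both enter and leave $z$ by edges different from those of $\cev{\bm t}$. Theorem~\ref{thm:yc} would force $\bm s=\bm t$. But $\bm u$ agrees with $\bm t$ up to level $\lfloor n/2\rfloor$, so $\bm u$ would also conflict with $\cev{\bm t}$, which is impossible. Therefore three points are neither forks nor joins, and
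\[
4D-6=2(|P|-1)\le V-3 .
\]
This gives $D\le\lceil V/4\rceil$.

In the exceptional case we may complement all bits if necessary and assume $w=4$. Then $n\ge 8$ and $o=(n/2-2,2)$. Suppose $D=\lceil V/4\rceil=(V+3)/4$. Then every point other than $z$ and the two corners is a fork or a join. By \eqref{eq:only}, $o$ is not a join. So it is a fork, and each edge leaving it is used by exactly one member of $P$. If $o+(1,0)$ or $o+(0,1)$ were a fork, two members would reach it from $o$, by Lemma~\ref{le:simple}\ref{s:fork}. Hence both are joins. The point $o+(1,1)$ can be entered only from these joins, so it is not a fork, and is therefore a join. Thus the only edge of $G(P)$ leaving $o+(0,1)$ goes to $o+(1,1)$. It follows that $o+(0,2)$ is not a join. It is not a fork either, since it lies on the top side of the rectangle. As it is neither $z$ nor a corner, this is a contradiction.
\end{proof}

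\subsection{Constructions}
Write $d(a,b)=D(a+b,a)$ for strings with $a$ ones and $b$ zeros. Complementing bits gives $d(a,b)=d(b,a)$.

For $b\ge1$, say that a string lies in the \emph{band} $[y_1,y_2]$ if all its horizontal edges have heights in $[y_1,y_2]$. Two strings in disjoint bands are distinct and can meet only at points $(0,y)$ or $(b,y)$. They agree before a common point of the first kind and after a common point of the second kind, so they do not conflict. Two strings in the same band $[y,y+1]$ differ only in the position of a single one among the zeros, so they do not conflict either.

\begin{lemma}\label{le:comb}
Let $b\ge1$.
\begin{enumerate}[label=(\roman*)]
\item\label{c:odd} If $a$ is odd, there is a simple set of $(a+1)(b+1)/2$ strings with $a$ ones and $b$ zeros that is closed under reversal. Hence $d(a,b)\ge\lceil(a+1)(b+1)/4\rceil$.
\item\label{c:rec} For all $a\ge0$, we have $d(a+4,b)\ge d(a,b)+b+1$.
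\end{enumerate}
\end{lemma}
\begin{proof}
For \ref{c:odd}, take the strings $1^{2i}0^x10^{b-x}1^{a-1-2i}$ with $0\le i\le(a-1)/2$ and $x\in\llb b\rrb$. They lie in the disjoint bands $[2i,2i+1]$. Keep one string from each class under reversal and apply Theorem~\ref{thm:yc}.

For \ref{c:rec}, let $H$ attain $d(a,b)$. Take the strings $11\,\bm t\,11$ with $\bm t\in H$, and the new strings $0^x10^{b-x}1^{a+3}$ with $x\in\llb b\rrb$. The former and their reversals lie in the band $[2,a+2]$, and the numbers of maximal intervals between them are unchanged. The new strings lie in $[0,1]$ and their reversals in $[a+3,a+4]$. The resulting set is reduced and satisfies the conditions of Theorem~\ref{thm:yc}.
\end{proof}

Two further examples are needed. They are given in Appendix~\ref{app:base}.

\begin{lemma}\label{le:base}
$d(2,2)\ge3$ and $d(8,8)\ge21$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
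Let $F(a,b)=\lceil(a+1)(b+1)/4\rceil$. By Lemma~\ref{le:upper} and Lemma~\ref{le:comb}\ref{c:odd}, only the lower bound for even $a,b\ge2$ remains. Since $F(a+4,b)=F(a,b)+b+1$, Lemma~\ref{le:comb}\ref{c:rec} shows that $d-F$ does not decrease when one argument grows by $4$ while the other is positive. From $d(0,2)=d(0,4)=1$ we get $d(4,2)\ge4=F(4,2)$ and $d(4,4)\ge6=F(4,4)-1$. Lemma~\ref{le:base} gives $d\ge F$ at $(2,2)$ and $(8,8)$. Up to symmetry, steps of $4$ from $(2,2)$, $(4,2)$ and $(8,8)$ reach all even pairs except the exceptional pairs $(4,4j)$. These are reached from $(4,4)$.
\end{proof}

\section{Strings of several weights}\label{sec:k}
Applying Theorem~\ref{thm:exact} to each weight gives $D_k(n)=O(kn^2)$. The true dependence on $k$ is logarithmic.

\begin{theorem}\label{thm:k}
Uniformly for $1\le k\le n+1$, we have $D_k(n)=\Theta(n^2\log(k+1))$.
\end{theorem}

\subsection{Upper bound}
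The multiset $M(U)$ is determined by the numbers
\begin{equation}\label{eq:Z}
Z_{l,v}(U)=|\{\bm t\in U\mid f_{\bm t}(l)\ge v\}|+|\{\bm t\in U\mid \wt(\bm t)-f_{\bm t}(n-l)\ge v\}|,\qquad l\in[n],\ v\in\llb l\rrb .
\end{equation}
In a chain of strings of one weight, the first condition in \eqref{eq:Z} selects a final part of the chain and the second selects an initial part.

\begin{lemma}\label{le:kupper}
$D_k(n)\le k+n(n+1)\log(2k+1)$.
\end{lemma}
\begin{proof}
Let $H$ attain $D_k(n)$. In each chain $H_w$, pair the first string with the second, the third with the fourth, and so on. This gives $\nu\ge(|H|-k)/2$ disjoint pairs. Choosing one string from each pair gives $2^\nu$ sets $U$. They are uniquely reconstructible and pairwise inequivalent, so the multisets $M(U)$ are distinct.

We always have $Z_{l,0}(U)=2\nu$. For $v\ge1$, each of the two conditions in \eqref{eq:Z} separates at most one pair in each chain. So $Z_{l,v}(U)$ takes at most $2k+1$ values as $U$ varies. Hence $2^\nu\le(2k+1)^{n(n+1)/2}$.
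\end{proof}

\subsection{From arrays to multisets of strings}
Our strings will consist of a head, a body and a tail. The head places the prefix compositions of the body in a region assigned to a row of an array. Independently, the tail places its suffix compositions in a region assigned to a column. This independence is what requires several weights.

The \emph{running sum} of a string $\bm u$ at level $l$ is $2f_{\bm u}(l)-l$. Call $\bm u$ \emph{flat} if its running sum ends at $0$ and always lies in $[-3,3]$.

\begin{defn}
An \emph{$s$-array} is a finite multiset $A$ of triples $(\alpha,\bm u,\beta)$, where $\alpha,\beta\in[s]$ and the strings $\bm u$ have a common length. \emph{Row} $\alpha$ is the multiset of strings in the triples with first entry $\alpha$, and \emph{column} $\beta$ is the multiset of strings in the triples with last entry $\beta$. The \emph{margins} of $A$ are the prefix compositions of each row and of each column. The array is \emph{rigid} if no other $s$-array has the same margins.
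\end{defn}

\begin{lemma}\label{le:lanes}
Let $g,s\ge1$ and $n\ge\ell+40gs$. To every sequence $A^0,\ldots,A^{g-1}$ of rigid $s$-arrays of flat strings of length $\ell$, one can assign a uniquely reconstructible multiset $H$ of $\sum_\gamma|A^\gamma|$ strings of length $n$ with at most $2s-1$ weights. Different sequences give inequivalent multisets. If no array has a repeated triple, then $H$ is a reduced set.
\end{lemma}
\begin{proof}
If $n-\ell$ is odd, append a zero to every string in the arrays and increase $\ell$ by one. Rigidity is preserved, since by Proposition~\ref{prop:basic}\ref{b:edge} the margins force every string to end in zero. In either case the strings have a common weight $\omega$, the running sums of the strings and of their reversals lie in $[-4,4]$, and $L=(n-\ell)/2$ is an integer with $L\ge20gs$.

For $\gamma\in\llb 2g-1\rrb$ and $\alpha\in[s]$, put $y_{\gamma,\alpha}=5(2s\gamma+\alpha)<L$ and define the \emph{head} $\bm\eta_{\gamma,\alpha}=1^{y_{\gamma,\alpha}}0^{L-y_{\gamma,\alpha}}$. Let
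\begin{equation}\label{eq:H}
H=\big\{\bm\eta_{\gamma,\alpha}\;\bm u\;\cev{\bm\eta}_{2g-1-\gamma,\beta}\ \big|\ \gamma\in\llb g-1\rrb,\ (\alpha,\bm u,\beta)\in A^\gamma\big\}.
\end{equation}
The weight of the displayed string is $\omega+5(2s(2g-1)+\alpha+\beta)$, which takes at most $2s-1$ values. Its head has first index less than $g$, while the head of its reversal has first index at least $g$. So $(\gamma,\alpha,\bm u,\beta)$ can be read from the string given up to reversal. This proves every assertion except unique reconstructibility.

Let $G=G(H\cup\cev H)$. Up to level $L$, all vertical edges of $G$ lie on the vertical axis, so every path of length $L$ from the origin in $G$ is a head. For $l\in\llb\ell\rrb$, a member of $H\cup\cev H$ with head $\bm\eta_{\gamma,\alpha}$ has height within $2$ of $y_{\gamma,\alpha}+l/2$ at level $L+l$. Different heads have weights at least $5$ apart. Hence, between levels $L$ and $L+\ell$, the graph $G$ splits into vertex-disjoint \emph{lanes}, one for each head that occurs. The lane of $\bm\eta_{\gamma,\alpha}$ ends in a single point, of height $y_{\gamma,\alpha}+\omega$.

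Suppose $M(U)=M(H)$ and let $\bm t\in U$. By Proposition~\ref{prop:basic}\ref{b:edge}, both $\bm t$ and $\cev{\bm t}$ lie in $G$. So $\bm t=\bm\eta_{\gamma,\alpha}\,\bm u\,\cev{\bm\eta}_{\gamma',\beta}$ for some indices, and $\wt(\bm u)=\omega$ because $\bm t$ cannot leave its lane. The weight $\omega+5(2s(\gamma+\gamma')+\alpha+\beta)$ of $\bm t$ occurs in $H$. Since a sum of two elements of $[s]$ lies in $[2,2s]$, this forces $\gamma+\gamma'=2g-1$. After reversing some members, $U$ therefore has the form \eqref{eq:H} for some $s$-arrays $B^0,\ldots,B^{g-1}$ of strings of weight $\omega$.

Let $\gamma<g$. The elements of $M(U)$ in the lane of $\bm\eta_{\gamma,\alpha}$, above level $L$, are a translate of the prefix compositions of row $\alpha$ of $B^\gamma$. Likewise, the lane of $\bm\eta_{2g-1-\gamma,\beta}$ gives the suffix compositions of column $\beta$. These determine its prefix compositions, since all its strings have weight $\omega$. The same holds for $H$ and $A^\gamma$. So $B^\gamma$ has the margins of $A^\gamma$, and rigidity gives $B^\gamma=A^\gamma$. Thus $U\sim H$.
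\end{proof}

\subsection{A large rigid array}
We need a version of coin weighing in which the competing solutions may have arbitrary nonnegative multiplicities. Its proof follows the random method of \cite{erdos} and is given in Appendix~\ref{app:coin}.

\begin{lemma}\label{le:coin}
Let $s\ge2$ and $m=\lceil 32s/\log s\rceil$. There exist $\bm x_1,\ldots,\bm x_s\in\{0,1\}^m$ such that the only solution in nonnegative integers of
\begin{equation}\label{eq:coin}
\sum_{\beta=1}^s z_\beta=s,\qquad \sum_{\beta=1}^s z_\beta\bm x_\beta=\sum_{\beta=1}^s\bm x_\beta
\end{equation}
is $z_1=\cdots=z_s=1$.
\end{lemma}

Let $E(\bm x)$ be the string obtained from $\bm x$ by replacing each $0$ by $01$ and each $1$ by $10$. In the next array, the column margins force every body to contain an intact pattern $E(\bm x_\beta)$. The row margins then determine how often each pattern occurs.

\begin{lemma}\label{le:array}
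Let $s,m,\bm x_\beta$ be as in Lemma~\ref{le:coin}, and let $r\ge1$. For $\beta\in[s]$ and $\tau\in[r]$, put
\[
\bm u_{\beta,\tau}=00\,(01)^{(\tau-1)(m+2)}\,11\,E(\bm x_\beta)\,11\,(10)^{(r-\tau)(m+2)}\,00 .
\]
These strings are flat and have length $\ell=4+2r(m+2)$. The $s^2r$ triples $(\alpha,\bm u_{\beta,\tau},\beta)$, where $\alpha,\beta\in[s]$ and $\tau\in[r]$, are distinct and form a rigid $s$-array.
\end{lemma}
\begin{proof}
Put $\lambda_\tau=2+2(\tau-1)(m+2)$ for $\tau\in[r+1]$. The running sum of $\bm u_{\beta,\tau}$ at level $l$ lies in
\begin{equation}\label{eq:tracks}
\begin{cases}
\{-3,-2\}, & 2\le l\le\lambda_\tau,\\
\{-1,0,1\}, & \lambda_\tau<l<\lambda_{\tau+1},\\
\{2,3\}, & \lambda_{\tau+1}\le l\le\ell-2,
\end{cases}
\end{equation}
and it ends at $0$. So the string is flat. For $\tau<\tau'$, the strings $\bm u_{\beta,\tau}$ and $\bm u_{\beta,\tau'}$ agree up to level $\lambda_\tau$ and from level $\lambda_{\tau'+1}$ on. By \eqref{eq:tracks}, the first is strictly higher at all levels in between. Hence, for each $\beta$, the strings $\bm u_{\beta,1},\ldots,\bm u_{\beta,r}$ are distinct and form a simple set.

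Let $B$ be an $s$-array with the same margins. By Proposition~\ref{prop:basic}\ref{b:edge} and Lemma~\ref{le:simple}\ref{s:closed}, every string in column $\beta$ of $B$ is one of the $\bm u_{\beta,\tau}$. Fix $\alpha$ and $\tau$, and let $z_\beta$ be the multiplicity of $(\alpha,\bm u_{\beta,\tau},\beta)$ in $B$. By \eqref{eq:tracks}, only strings with this index $\tau$ have running sum $0$ or $1$ strictly between levels $\lambda_\tau$ and $\lambda_{\tau+1}$. Counting the strings in row $\alpha$ with running sum $0$ at level $\lambda_\tau+2$ gives the first equation of \eqref{eq:coin}. For $i\in[m]$, counting those with running sum $1$ at level $\lambda_\tau+2i+1$ gives coordinate $i$ of the second. So every $z_\beta$ equals $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k}]
The upper bound is Lemma~\ref{le:kupper}. For $k\le2$, the lower bound follows from Theorem~\ref{thm:exact}. For $k\ge3$, take
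\[
s=\min\Big\{\Big\lfloor\frac{k+1}2\Big\rfloor,\lfloor\sqrt n\rfloor\Big\},\qquad
g=\Big\lfloor\frac n{80s}\Big\rfloor,\qquad
r=\Big\lfloor\frac{n-8}{4(m+2)}\Big\rfloor,
\]
with $m$ as in Lemma~\ref{le:coin}. Then $2s-1\le k$, $\ell\le n/2$ and $40gs\le n/2$. Apply Lemma~\ref{le:lanes} to $g$ copies of the array in Lemma~\ref{le:array}. Since $g=\Omega(n/s)$ and $r=\Omega((n\log s)/s)$, we obtain $D_k(n)\ge gs^2r=\Omega(n^2\log s)$. Finally, $\log s=\Omega(\log(k+1))$ because $3\le k\le n+1$.
\end{proof}

\begin{remark}
Regard $M(\{\bm t\})$ as a vector of $n(n+3)/2$ counts. Once $k$ exceeds an absolute constant, our sets have more members than this for large $n$, so their vectors satisfy a nontrivial integer linear relation. Their uniqueness thus depends on integrality, and it is lost if every string is repeated sufficiently often.
\end{remark}

\section{The number of uniquely reconstructible multisets}\label{sec:count}
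We now turn to the amount of information that uniquely reconstructible multisets can carry.

\begin{theorem}\label{thm:count}
Uniformly for $1\le k\le n+1$ and $h\ge1$,
\[
\log N_k(n,h)=\Theta\Big(n^2\log\Big(1+\min\Big\{k,\frac hn\Big\}+\frac h{n^2}\Big)\Big).
\]
Moreover, $\log N_{n+1}(n,h)$ and $\log C(n,h)$ are both $\Theta(n^2\log(1+h/n))$.
\end{theorem}

For example, at $h=n^2$ we have $\log N_k/\log C=\Theta(\log(k+1)/\log n)$. So $n^{\Omega(1)}$ different weights are necessary and sufficient to reach a constant fraction of the optimum there.

\subsection{Upper bound}
The number of lists of $R$ nonnegative integers with sum at most $Q$ is
\begin{equation}\label{eq:lists}
\binom{Q+R}{R}\le\min\big\{2^{Q+R},\ (3+3Q/R)^R\big\}.
\end{equation}

We first count sets and then count multiplicities. A uniquely reconstructible set is determined by the graphs $G(H_w)$, but listing their edges costs order $kn^2$ bits. Instead, we record the weights separately only at every $k$-th level, and let unique reconstructibility fill in the rest.

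\begin{lemma}\label{le:sets}
For $1\le k\le n+1$, the number of equivalence classes of reduced, uniquely reconstructible sets with at most $k$ weights is $2^{O(n^2\log(k+1))}$.
\end{lemma}
\begin{proof}
Let $\val(\bm t)=\sum_l2^{-l}t_l$. Represent each class by the set $H$ whose members satisfy $\val(\bm t)\ge\val(\cev{\bm t})$; equality holds only for palindromes. Since $\val(\bm t)$ is linear in $f_{\bm t}$, the sum of $\val$ over a multiset is determined by its prefix compositions. Reversing members of $H$ that are not palindromes strictly decreases this sum. Therefore
\begin{equation}\label{eq:orient}
U\subset H,\quad U'\sim U,\quad M_p(U')=M_p(U)\quad\Longrightarrow\quad U'=U .
\end{equation}

Let $J=\lceil n/k\rceil$, so that $Jk\le2n$. Define the windows $I_\tau=[(\tau-1)k,\min\{\tau k,n\}]$ for $\tau\in[J]$. Let $\Sigma_{w,\tau}$ be the set of distinct restrictions to $I_\tau$ of the functions $f_{\bm t}$ with $\bm t\in H_w$. We call its elements \emph{segments}.

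Arrange $\Sigma_{w,\tau}$ in prefix trees, one for each of at most $n+1$ starting values. By Lemma~\ref{le:simple}\ref{s:fork}, different nodes with two children give different forks of $G(H_w)$. The levels of these forks lie in $I_\tau$ and differ from its right endpoint. So, by Lemma~\ref{le:simple}\ref{s:count} and Lemma~\ref{le:kupper},
\[
Q:=\sum_{w,\tau}|\Sigma_{w,\tau}|\le Jk(n+1)+|H|=O(n^2\log(k+1)).
\]
We record the following data about $H$.
\begin{enumerate}[label=(\alph*)]
\item\label{d:a} The set of weights that occur.
\item\label{d:b} For each such weight $w$, each $\tau$ and each $v\in\llb n\rrb$, the number of segments in $\Sigma_{w,\tau}$ with starting value $v$, and the number with ending value $v$.
\item\label{d:c} For each $\tau$, each $l\in I_\tau$ and each $v\in\llb n\rrb$, the number of pairs $(w,\sigma)$ with $\sigma\in\Sigma_{w,\tau}$ and $\sigma(l)=v$, and the number with $w-\sigma(l)=v$.
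\end{enumerate}
There are at most $2^{n+1}$ choices for \ref{d:a}. Item~\ref{d:b} is a list of $O(n^2)$ integers with sum $2Q$. Item~\ref{d:c} is a list of $2(n+J)(n+1)=\Theta(n^2)$ integers with sum at most $2(k+1)Q$. By the two bounds in \eqref{eq:lists}, there are $2^{O(n^2\log(k+1))}$ possible records.

Suppose $H$ and $H'$ have the same record, and fix $\tau$. For each $w$, the set $\Sigma_{w,\tau}$ is a chain. Its $i$-th segment therefore has the $i$-th smallest starting value and the $i$-th smallest ending value. The same holds for the set $\Sigma'_{w,\tau}$ of segments of $H'$. By \ref{d:b}, there is a bijection $\sigma\mapsto\sigma'$ from $\Sigma_{w,\tau}$ to $\Sigma'_{w,\tau}$ that preserves both end values.

For each $w$ and each $\sigma\in\Sigma_{w,\tau}$, choose one string of $H_w$ with restriction $\sigma$. The chosen strings are distinct and form a set $U\subset H$. In each of them replace $\sigma$ by $\sigma'$, and call the resulting multiset $U'$. The replacement changes neither the weights nor the paths outside $I_\tau$. By \ref{d:c}, $U'$ has the same prefix compositions and the same suffix compositions as $U$. Since $U$ is uniquely reconstructible, \eqref{eq:orient} gives $U'=U$. Restricting the members of weight $w$ to $I_\tau$ yields $\Sigma'_{w,\tau}=\Sigma_{w,\tau}$.

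This holds for all $\tau$, so $G(H_w)=G(H'_w)$ for every $w$. By Lemma~\ref{le:simple}\ref{s:closed}, $H=H'$.
\end{proof}

\begin{lemma}\label{le:mult}
Let $H^0$ be a reduced, uniquely reconstructible set with at most $k\le n+1$ weights. The number of uniquely reconstructible multisets $H$ with underlying set $H^0$ and $|H|\le h$ is $2^{O(n^2\log(1+k+h/n^2))}$.
\end{lemma}
\begin{proof}
Put $\Delta=\lceil h/n^2\rceil$. For each chain $H^0_w$, let $\mu_1,\mu_2,\ldots$ be the multiplicities in $H$ of its members, in increasing order of the members. Record the numbers $\lfloor(\mu_1+\cdots+\mu_i)/\Delta\rfloor$ for all $i$. Over all chains, their successive differences form a list of $|H^0|$ nonnegative integers with sum at most $n^2$. So there are at most $2^{|H^0|+n^2}$ records.

Given the record, the total multiplicity of an initial part of a chain lies in a known interval of $\Delta$ integers. That of a final part lies in a known interval of $2\Delta$ integers. By \eqref{eq:Z}, each $Z_{l,v}(H)$ then has at most $3k\Delta$ possible values. These numbers determine $M(H)$, and hence $H$, as $H^0$ is fixed and reduced. The number of multisets is thus at most
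\[
2^{|H^0|+n^2}(3k\Delta)^{n(n+3)/2},
\]
and Lemma~\ref{le:kupper} completes the proof.
\end{proof}

\subsection{Constructions}
The term $h/n^2$ in Theorem~\ref{thm:count} comes from multiplicities, and the term $\min\{k,h/n\}$ comes from arrays.

\begin{lemma}\label{le:low1}
$\log N_1(n,h)=\Omega(n^2\log(1+h/n^2))$.
\end{lemma}
\begin{proof}
Take the set in Lemma~\ref{le:comb}\ref{c:odd} with $a$ odd, $|a-n/2|\le1$ and $b=n-a$. It has $D=\Omega(n^2)$ classes under reversal, and $D\le n^2$. By Theorem~\ref{thm:yc}, every multiset of its members is uniquely reconstructible. Hence $N_1(n,h)\ge\binom{h+D}{D}\ge(1+h/D)^D$.
\end{proof}

\begin{lemma}\label{le:low2}
For $1\le k\le n+1$, we have $\log N_k(n,h)=\Omega(n^2\log(1+\min\{k,h/n\}))$.
\end{lemma}
\begin{proof}
Let $s,r\ge1$ and choose any function $\xi\colon[s]\times[r]\to\llb s\rrb$. Let $\bm b_{\alpha,\beta}\in\{0,1\}^r$ have a one in position $\tau$ exactly when $\beta\le\xi(\alpha,\tau)$. Let $\bm e_\beta\in\{0,1\}^s$ be the $\beta$-th unit vector. Define
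\[
A_\xi=\{(\alpha,E(\bm e_\beta)E(\bm b_{\alpha,\beta}),\beta)\mid\alpha,\beta\in[s]\}.
\]
These are $(s+1)^{sr}$ different arrays, each with $s^2$ flat strings of length $2(s+r)$.

Let $B$ have the margins of $A_\xi$. All its strings have running sum $0$ at even levels, and those in column $\beta$ begin with $E(\bm e_\beta)$. Exactly one string in row $\alpha$ has running sum $1$ at level $2\beta-1$. So $B$ has exactly one triple for each $(\alpha,\beta)$, with string $E(\bm e_\beta)E(\bm b'_{\alpha,\beta})$, say. For each $\tau$, the $\tau$-th coordinates of the $\bm b_{\alpha,\beta}$ and of the $\bm b'_{\alpha,\beta}$ form two binary $s\times s$ matrices with equal row sums and equal column sums. In the first, the ones in each row are as far left as possible. Among matrices with these row sums, it is the unique one that minimizes the sum of the column indices of the ones. This sum is determined by the column sums, so the two matrices are equal (cf.\ \cite{ryser}). Thus $A_\xi$ is rigid.

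Now take
\[
s=\max\Big\{1,\Big\lfloor\tfrac12\min\{k,h/n,\sqrt n\}\Big\rfloor\Big\},\qquad
g=\min\Big\{h,\Big\lfloor\frac n{80s}\Big\rfloor\Big\},\qquad r=\lfloor n/8\rfloor .
\]
Then $2s-1\le k$ and, for large $n$, $2(s+r)+40gs\le n$. Also $gs^2\le h$: this is clear if $s=1$, and otherwise $gs^2\le ns\le h$. Lemma~\ref{le:lanes} gives
\[
\log N_k(n,h)\ge gsr\log(s+1).
\]
If $h\le n$, then $s=1$ and $g=\Omega(h)$, so the bound is $\Omega(nh)=\Omega(n^2\log(1+h/n))$. If $h>n$, then $gs=\Omega(n)$, and $\log(s+1)=\Omega(\log(1+\min\{k,h/n\}))$ because $k\le n+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
We first note that
\begin{equation}\label{eq:C}
\log N_k(n,h)\le\log C(n,h)=O(n^2\log(1+h/n)).
\end{equation}
For $h\le n$, this follows from $C(n,h)\le(2^n+1)^h$. For $h>n$, it follows from \eqref{eq:lists}, since $M(H)$ is a list of at most $2n^2$ counts with sum at most $2nh$.

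The upper bound on $\log N_k(n,h)$ is given by \eqref{eq:C} if $h/n\le k$, and by Lemmas~\ref{le:sets} and \ref{le:mult} otherwise. The lower bound follows from Lemmas~\ref{le:low1} and \ref{le:low2}, as $\log(1+x+y)\le\log(1+x)+\log(1+y)$ for $x,y\ge0$. The last assertion follows from \eqref{eq:C} and the inequality $(1+\min\{n+1,h/n\}+h/n^2)^2\ge1+h/n$.
\end{proof}

\begin{remark}
The loss at constant weight comes from requiring reconstruction without a codebook. Use \eqref{eq:H} with $s=1$ and $g=\min\{h,\lfloor n/80\rfloor\}$, and drop the requirement of rigidity. Put $\lfloor h/g\rfloor$ strings $E(\bm x)$ in each array, where $\bm x\in\{0,1\}^r$ and $r=\lfloor n/8\rfloor$. The coordinatewise sum of the vectors $\bm x$ in each array can be chosen freely and read from $M(H)$. So constant-weight multisets already have at least $(\lfloor h/g\rfloor+1)^{gr}=2^{\Omega(n^2\log(1+h/n))}$ different readouts. Keeping one multiset for each readout gives a code whose logarithmic size has the optimal order.
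\end{remark}

\section{Concluding remarks}\label{sec:end}
We have determined exactly how many different strings of one weight can be uniquely reconstructed together. For any bound on the number of weights, we have determined up to constant factors both the largest number of different strings and the number of bits that uniquely reconstructible multisets can carry.

The constants in Theorems~\ref{thm:k} and \ref{thm:count} were not optimized. Does $D_{n+1}(n)/(n^2\log n)$ converge, and what is the leading constant of $D_2(n)$? Also, our largest sets rely on the random choice in Lemma~\ref{le:coin}. It would be useful to have explicit uniquely reconstructible sets of $\Theta(n^2\log n)$ strings.

\appendices
\section{Proof of Lemma~\ref{le:base}}\label{app:base}
Label the points of $\llb2\rrb^2$ and of $\llb8\rrb^2$ as follows. The origin is at the bottom left and $o$ is the center.
\[
\begin{array}{ccc}
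S&T&T\\
S&o&T\\
S&S&T
\end{array}
\qquad\qquad
\begin{array}{ccccccccc}
S&T&T&T&T&T&T&T&T\\
S&S&T&S&T&S&T&S&T\\
S&T&T&S&S&S&T&S&T\\
S&S&T&S&T&T&T&S&T\\
S&T&T&S&o&T&S&S&T\\
S&T&S&S&S&T&S&T&T\\
S&T&S&T&T&T&S&S&T\\
S&T&S&T&S&T&S&T&T\\
S&S&S&S&S&S&S&S&T
\end{array}
\]
In both arrays, every $S$-point other than the origin has an $S$-point immediately to its left or below it. Choosing one such neighbor for each gives a tree on the $S$-points, directed away from the origin. Rotation by $180$ degrees about $o$ exchanges $S$ and $T$, and maps the path of a string to that of its reversal. It turns our tree into a tree on the $T$-points, which we direct toward the top right point.

For each rightward or upward edge from an $S$-point to a $T$-point, take the path that follows the first tree, then this edge, then the second tree. These paths are distinct and their set is closed under reversal. None is a palindrome, since none passes through $o$. The small array has $2$ such edges. The large array has $1+4+3+3+2+3+3+4+1=24$ horizontal ones, counted by rows, and $0+3+1+2+2+2+1+3+0=14$ vertical ones, counted by columns. Up to reversal, we obtain $1$ and $19$ strings, respectively.

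In both arrays, the left and lower neighbors of $o$ are $S$-points, and its other two neighbors are $T$-points. Add two paths that follow the first tree, enter $o$ from the left, and then follow the second tree: $\bm u$ leaves $o$ to the right, and $\bm t$ leaves it upward. Then $\bm u$ is a palindrome, while $\cev{\bm t}$ enters $o$ from below and leaves to the right.

Any two of these paths and their reversals agree before a common $S$-point and after a common $T$-point. So a conflict can occur only at $o$. There, $\bm u$ agrees with $\bm t$ before $o$ and with $\cev{\bm t}$ after $o$. Hence the only conflicting pair is $\bm t,\cev{\bm t}$. As they conflict only at $o$, there are exactly two maximal intervals between them. Theorem~\ref{thm:yc} gives $d(2,2)\ge1+2$ and $d(8,8)\ge19+2$. \hfill$\square$

\section{Proof of Lemma~\ref{le:coin}}\label{app:coin}
Choose the $\bm x_\beta$ independently and uniformly. Let $z\ne(1,\ldots,1)$ be a vector of $s$ nonnegative integers with sum $s$, and let $j\ge1$ be its number of zero entries. Condition on the $\bm x_\beta$ with $z_\beta\ne0$. In each coordinate, the second equation of \eqref{eq:coin} then prescribes the sum of $j$ independent fair bits. So it holds with probability at most
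\[
\Big(2^{-j}\binom{j}{\lfloor j/2\rfloor}\Big)^m\le(j+1)^{-m/2}.
\]

There are at most $s^{2j}$ vectors $z$ with $j$ zeros, since the positive values of $z_\beta-1$ sum to $j$. There are at most $4^s$ vectors $z$ in all. Treating $j\le\sqrt s$ and $j>\sqrt s$ separately, the probability that some such $z$ satisfies \eqref{eq:coin} is at most
\[
\sqrt s\,s^{2\sqrt s}\,2^{-m/2}+4^s s^{-m/4}\le2^{3\sqrt s\log s-16s/\log s}+2^{-6s}.
\]
Since $(\log s)^2\le5\sqrt s$ for $s\ge2$, the first term on the right is at most $2^{-s/\log s}\le1/2$. The total is less than $1$, so suitable vectors exist. \hfill$\square$

\end{document}
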